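\documentclass[11pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Gradient Chase Theorem for State Following (StaF) Kernel Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the Gradient Chase Theorem of Rosenfeld, Kamalapurkar and Dixon, which states that gradient descent, when iterated often enough, keeps a kernel approximation with moving centers arbitrarily close to optimal. The proof follows the Euclidean distance to the ideal weights instead of the approximation error. A one-line identity shows that an exact line search contracts this distance, and the triangle inequality accounts for the motion of the centers. The Kantorovich inequality, derivatives with respect to the centers, and a prior bound on the iterates are not needed.

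The argument uses only continuity of the kernel and of the centers, and it gives one update frequency for all initial weights. Under the original smoothness hypotheses, a frequency of order $\epsilon^{-1}$ yields accuracy $\epsilon$, and order $\epsilon^{-1/2}$ suffices for a locally Lipschitz target. An example shows that distinctness of the centers, which is implicit in the original theorem, cannot be omitted.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An online controller frequently needs an estimate of a function only near the current state of a system. The state following (StaF) method of Rosenfeld, Kamalapurkar and Dixon \cite{RKD} exploits this by attaching the centers of a few kernel functions to the state, and it has been used to approximate value functions in reinforcement learning \cite{KRD}. Because the centers move, the best weights move as well, and an update law has to pursue them. The main result of \cite{RKD}, the Gradient Chase Theorem \cite[Theorem 6.1]{RKD}, asserts that gradient descent with exact line search succeeds in this pursuit. If steps are taken often enough, then the squared error eventually exceeds its minimum by less than a prescribed $\epsilon$.

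The proof in \cite{RKD} follows this excess error from one step to the next. With the centers frozen, the Kantorovich inequality supplies a contraction factor, which is made uniform through the continuity of eigenvalues. Moving the centers then changes both the attained error and the minimal error, and each change is estimated by the mean value theorem. These estimates involve five derivative bounds, rest on a separate theorem on the differentiability of the ideal weights, and require the iterates to remain bounded. The Kantorovich inequality by itself can be avoided by comparing the exact step with a fixed step (cf. \cite[Section 9.3.1]{BV}). However, the contracted quantity is then still the excess error. This is the square of a norm that moves with the centers, so the change of norm still has to be estimated and absorbed.

This paper works with the Euclidean norm on the weights, which does not move. Although the line search is designed to reduce the approximation error, it also reduces the Euclidean distance to the ideal weights by a fixed factor. Moving the centers can increase that distance by no more than the displacement of the ideal weights, and this displacement is small by uniform continuity. The theorem follows by summing a geometric series.

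Both ingredients have predecessors. Adding the drift of a minimizer to a contraction estimate is the standard analysis of gradient descent with a prescribed step size in time-varying optimization (cf. \cite{Popkov, Simonetto}). The closest statement is \cite[Theorem 3.1]{MBD}, which restricts the step size so that the update is a contraction mapping. An exact line search need not respect that restriction. The identity used here in its place is the first-step case of an identity of Hestenes and Stiefel for conjugate gradients \cite[Theorem 6:3]{HS} (see also \cite{ST}), and the sharp Q-linear rate for steepest descent iterates on a fixed quadratic is due to Yuan \cite{Yuan}. The contribution of this paper is the observation that the two ideas together replace all of the perturbation analysis in \cite{RKD}. Everything needed for the Gradient Chase Theorem is proved below.

Section \ref{sec:problem} states the problem and the update law. Section \ref{sec:weights} records the elementary properties of the ideal weights, and Section \ref{sec:chase} completes the proof. The rest of the paper is supplementary. Section \ref{sec:frequency} makes the frequency explicit, Section \ref{sec:example} shows that the centers must be kept distinct, and \ref{sec:feasibility} gives a short proof of the bound in \cite{RKD} on the number of centers.

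\section{The Gradient Chase Problem Statement}
\label{sec:problem}

Throughout, $|\cdot|$ is the Euclidean norm. Let $H$ be a real reproducing kernel Hilbert space (RKHS) over $\mathbb{R}^n$ with kernel $K$, let $V \in H$, and let $D \subset \mathbb{R}^n$ be compact. The following hypotheses are in force.
\begin{itemize}
\item[(H1)] The kernel $K$ is continuous and strictly positive definite.
\item[(H2)] The centers $c_i(x) = x + d_i(x)$, $i=1,\dots,M$, are continuous in $x$, and they are distinct for each $x \in D$.
\item[(H3)] The state satisfies $\dot x = q(x,t)$, where $|q| \le R$ for some $R>0$, and $x(t) \in D$ for $t>0$.
\end{itemize}
By (H3), $|x(t)-x(s)| \le R|t-s|$ for $s,t \ge 0$, and $x(0) \in D$ because $D$ is closed.

In \cite[Theorem 6.1]{RKD} it is further assumed that $K$ and the $d_i$ are continuously differentiable and that $q$ is locally Lipschitz. Distinctness of the centers is not written in that statement, but its proof uses it, both in invoking \cite[Theorem 5.1]{RKD} and in bounding the condition number of the Gram matrix on a compact set. Since $D$ can be replaced by the closure of the trajectory, distinctness is needed only on that closure. Section \ref{sec:example} shows that the theorem is false without it.

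Write $c=(c_1,\dots,c_M)$, $G(x) = \big(K(c_i(x),c_j(x))\big)_{i,j=1}^M$, and $b(x) = \big(V(c_i(x))\big)_{i=1}^M$. By (H1) and (H2), the symmetric matrix $G(x)$ is positive definite for $x \in D$. By the reproducing property, the squared error committed by weights $a \in \mathbb{R}^M$ is
\begin{equation}\label{eq:F}
F(a,c(x)) := \Big\| V - \sum_{i=1}^M a_i K(\cdot,c_i(x)) \Big\|_H^2 = \|V\|_H^2 - 2b(x)^Ta + a^TG(x)a.
\end{equation}

Given update times $0 \le t^0 < t^1 < \cdots$, set $x^k = x(t^k)$ and $c^k = c(x^k)$. The update law of \cite{RKD} starts from $a^0 \in \mathbb{R}^M$ and minimizes $F(\cdot,c^k)$ along the negative gradient:
\begin{equation}\label{eq:update}
a^{k+1} = a^k + \lambda g, \qquad g = 2b(x^k) - 2G(x^k)a^k, \qquad \lambda = \frac{g^Tg}{2g^TG(x^k)g},
\end{equation}
with $a^{k+1}=a^k$ if $g=0$. The problem is to show that $F(a^k,c^k)$ is eventually close to $\min_a F(a,c^k)$.

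\section{Existence and Continuity of the Ideal Weight Function}
\label{sec:weights}

Since $F$ is quadratic in the weights, its minimizer is found by completing the square. Proposition \ref{prop:weights} collects what is needed about it.

\begin{proposition}\label{prop:weights}
The function $w(x) := G(x)^{-1}b(x)$ is uniformly continuous on $D$, and there are constants $0<\mu\le L$ such that for all $x \in D$ and $a,z \in \mathbb{R}^M$,
\begin{gather}
\mu|z|^2 \le z^TG(x)z \le L|z|^2, \label{eq:bounds}\\
F(a,c(x)) - F(w(x),c(x)) = (a-w(x))^TG(x)(a-w(x)). \label{eq:excess}
\end{gather}
\end{proposition}

\begin{pf}
The function $V$ is continuous, since the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:V}
|V(p)-V(p')|^2 \le \|V\|_H^2\big(K(p,p) - 2K(p,p') + K(p',p')\big).
\end{equation}
Hence $G$, $b$ and $w$ are continuous on the compact set $D$, and so uniformly continuous. For \eqref{eq:bounds}, let $\mu$ and $L$ be the minimum and maximum of the positive continuous function $z^TG(x)z$ on $D \times \{|z|=1\}$. Substituting $b=Gw$ in \eqref{eq:F} gives \eqref{eq:excess}.
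\qed\end{pf}

\section{The Gradient Chase Theorem}
\label{sec:chase}

Let $w^k = w(x^k)$. By Proposition \ref{prop:weights}, the excess error satisfies
\begin{equation}\label{eq:e}
0 \le e(k) := F(a^k,c^k) - F(w^k,c^k) \le L\,|a^k-w^k|^2,
\end{equation}
so it is enough to control $|a^k-w^k|$.

\begin{theorem}[Gradient Chase Theorem]\label{thm:chase}
Assume (H1)--(H3). For each $t \ge 0$, the function $F(\cdot,c(x(t)))$ has exactly one minimizer, namely $W(t)=w(x(t))$. For each $\epsilon>0$ there is a frequency $\tau>0$ with the following property. If $t^{k+1}-t^k < \tau^{-1}$ for all $k$, then for every $a^0 \in \mathbb{R}^M$ the iterates \eqref{eq:update} satisfy
$$\limsup_{k\to\infty}\big(F(a^k,c^k) - F(w^k,c^k)\big) < \epsilon.$$
\end{theorem}

\begin{pf}
The first claim follows from \eqref{eq:bounds} and \eqref{eq:excess}.

Fix $k$, and write $G = G(x^k)$, $z = a^k-w^k$ and $y = a^{k+1}-w^k$, so that $g=-2Gz$. Suppose $g\neq 0$. Then $y = z+\lambda g$, and the formula for $\lambda$ gives $2\lambda \ge 1/L$ and $g^TGy = -\frac12 g^Tg + \lambda g^TGg = 0$. Hence $z^TGy = y^TGy \ge 0$, and
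\begin{equation}\label{eq:key}
|z|^2-|y|^2 = (z-y)^T(z+y) = 2\lambda\big(z^TGz + z^TGy\big) \ge \frac{\mu}{L}\,|z|^2.
\end{equation}
Thus $|y| \le \rho|z|$, where $\rho := \sqrt{1-\mu/L} < 1$. This also holds if $g=0$, since then $y=z=0$. By the triangle inequality,
\begin{equation}\label{eq:recursion}
|a^{k+1}-w^{k+1}| \le \rho\,|a^k-w^k| + |w^{k+1}-w^k|.
\end{equation}

By uniform continuity, choose $\eta>0$ so that
\begin{equation}\label{eq:eta}
|w(x)-w(x')| \le (1-\rho)\sqrt{\epsilon/(2L)} \quad\text{for } x,x' \in D \text{ with } |x-x'| \le \eta,
\end{equation}
and set $\tau = R/\eta$. Time steps shorter than $\tau^{-1}$ give $|x^{k+1}-x^k| \le \eta$, so \eqref{eq:recursion} and induction yield
$$|a^k-w^k| \le \rho^k|a^0-w^0| + \sqrt{\epsilon/(2L)}.$$
By \eqref{eq:e}, $\limsup_{k\to\infty} e(k) \le \epsilon/2$.
\qed\end{pf}

The simulation in \cite[Section 7]{RKD} takes several gradient steps at each update time. The same proof covers that variant, since \eqref{eq:key} applies to each step. The factor $\rho$ has not been optimized. The Kantorovich inequality gives a better constant for the decay of the initial error, but no such constant appears in the statement of the theorem.

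\section{Explicit Bound for the Update Frequency}
\label{sec:frequency}

The statement of \cite[Theorem 6.1]{RKD} asserts only that $\tau$ exists, while its proof, which treats $V$ as continuously differentiable, selects $\tau$ proportional to $\epsilon^{-1}$. Proposition \ref{prop:frequency} recovers this order for every $V \in H$. It improves the order to $\epsilon^{-1/2}$ for locally Lipschitz $V$, and hence for continuously differentiable $V$.

\begin{proposition}\label{prop:frequency}
Suppose in addition that $K$ and the $d_i$ are continuously differentiable. Let $\theta=1$ if $V$ is locally Lipschitz, and let $\theta=1/2$ otherwise. There is a constant $B>0$ such that $|w(x)-w(x')| \le B|x-x'|^\theta$ on $D$, and Theorem \ref{thm:chase} holds with
$$\tau = R\left(\frac{2LB^2}{(1-\rho)^2\,\epsilon}\right)^{1/(2\theta)}.$$
\end{proposition}

\begin{pf}
The functions $K$, $c_i$ and $G$ are Lipschitz on compact sets. By \eqref{eq:V}, or by hypothesis when $\theta=1$, the function $b$ is H\"older continuous on $D$ with exponent $\theta$. Since
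$$w(x)-w(x') = G(x)^{-1}\Big(b(x)-b(x') - \big(G(x)-G(x')\big)w(x')\Big),$$
where $\|G(x)^{-1}\| \le 1/\mu$ and both $w$ and $D$ are bounded, the constant $B$ exists. Then \eqref{eq:eta} holds when $B\eta^\theta = (1-\rho)\sqrt{\epsilon/(2L)}$, and $\tau=R/\eta$ takes the stated value.
\qed\end{pf}

\section{Example with Merging Centers}
\label{sec:example}

If two centers coincide at $x(t)$, then weight can be shifted from one to the other without changing $F$, and $W(t)$ is not unique. The following example shows that distinctness at every finite time is still insufficient. It satisfies every hypothesis written in \cite[Theorem 6.1]{RKD}, and its centers meet only at a limit point of the trajectory.

Let $n=1$, $K(p,p')=e^{pp'}$, and $V = \sinh = \frac12\big(K(\cdot,1)-K(\cdot,-1)\big)$. The kernel is strictly positive definite because exponentials with distinct exponents are linearly independent. Take
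$$c_1(x)=x, \qquad c_2(x)=-x, \qquad q(x,t) = -2te^{-t^2}, \qquad x(t)=e^{-t^2},$$
with $D=[0,1]$, $a^0=0$, and $t^k=k\Delta t$ for an arbitrary $\Delta t>0$. For $u=(1,-1)^T$ and $x>0$,
$$G(x)u = 2\sinh(x^2)\,u, \qquad b(x)=\sinh(x)\,u,$$
so $w(x)=\phi(x)u$, where $\phi(x)=\sinh(x)/(2\sinh(x^2))$.

If $a^k$ is a multiple of $u$, then either $a^k=w^k$ or $g$ is a nonzero multiple of $u$, in which case the search line passes through $w^k$. By induction, $a^{k+1}=w^k$ for all $k$. Writing $s=x^{k+1}$, equation \eqref{eq:excess} gives
$$e(k+1) = \frac{\sinh^2(s)}{\sinh(s^2)}\left(1-\frac{\phi(x^k)}{\phi(s)}\right)^2.$$
Now $2x\phi(x) \to 1$ as $x \to 0$, and $x^{k+1}/x^k = e^{-(2k+1)(\Delta t)^2} \to 0$. Therefore $e(k)\to 1$, however small $\Delta t$ may be.

\section{Conclusion}

The Gradient Chase Theorem has been reduced to the contraction \eqref{eq:key} and the uniform continuity of $G^{-1}b$. Since the contraction holds in a norm that is independent of the centers, their motion enters through a single use of the triangle inequality. Continuity takes the place of differentiability, and the frequency does not depend on the initial weights.

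As in \cite{RKD}, the constants depend on the conditioning of the Gram matrix and deteriorate when the centers cluster. Section \ref{sec:example} shows that some dependence on the separation of the centers is unavoidable for this update law.

\appendix
\section{Feasibility of the StaF Approximation}
\label{sec:feasibility}

The bound on the number of centers in \cite[Theorem 3.1]{RKD} is independent of the Gradient Chase Theorem, and its proof can be shortened as well. The argument below keeps the norm expansion and the use of compactness from \cite{RKD}, but it holds the centers fixed instead of translating them.

Let $H$ be a complex RKHS with kernel $K$ over a metric space $X$, and let $N_r(x)$ be the open ball of radius $r>0$ about $x$. By Aronszajn's restriction theorem \cite[Part I, Section 5]{Aronszajn}, the restrictions to $N_r(x)$ of the functions in $H$, each given the least norm $\|\cdot\|_{r,x}$ of an extension in $H$, form a RKHS whose kernel is the restriction of $K$.

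\begin{theorem}
Let $D \subset X$ be compact, and let $V \in H$ be such that $x \mapsto \|V\|_{r,x}$ is continuous on $D$. For each $\epsilon>0$ there is an $M \in \mathbb{N}$ such that every $x \in D$ admits a sum $f=\sum_{i=1}^M w_iK(\cdot,c_i)$, with $w_i \in \mathbb{C}$ and $c_i \in N_r(x)$, for which $\|V-f\|_{r,x}<\epsilon$.
\end{theorem}

\begin{pf}
Fix $x \in D$. The kernel functions of a RKHS span a dense subspace, so some finite sum $f=\sum_i w_iK(\cdot,c_i)$ with centers in $N_r(x)$ satisfies $\|V-f\|_{r,x}<\epsilon$. For $x' \in D$ near $x$, the same centers lie in $N_r(x')$, and
$$\|V-f\|_{r,x'}^2 = \|V\|_{r,x'}^2 - 2\,\mathrm{Re}\sum_i \overline{w_i}\,V(c_i) + \sum_{i,j} w_i\overline{w_j}\,K(c_j,c_i).$$
Only the first term on the right depends on $x'$, and it is continuous. Hence the same $f$ serves on a neighborhood of $x$ in $D$. Finitely many such neighborhoods cover $D$. Let $M$ be the largest number of terms in the corresponding sums, and pad the shorter sums with zero weights.
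\qed\end{pf}

\end{document}
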